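# A CRITICAL RANK FOR THE RANDOM-MATRIX TUNING OF HEAVY BALL ITERATIVE HARD THRESHOLDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local rate of Heavy Ball iterative hard thresholding (HB-IHT) for matrix completion depends on one eigenvalue, $\mu$. Vu and Raich tune the method by replacing $\mu$ with the lower edge $\hat\mu$ of Wachter's law. We ask how low the rank can be before this estimate fails. For Gaussian matrices of rank $O(\log n)$ with order $n\log n$ observed entries, we find the exact limit of $\mu/\hat\mu$. At a fixed oversampling ratio, the limit is one if and only if the rank reaches a critical multiple of $\log n$. Below that rank, the rate is set by a single atypical row or column. At fixed rank the limit has a closed form, which gives the exact cost of the estimate in iterations.

***Index Terms***— Low-rank matrix completion, Heavy Ball method, Outlier eigenvalues, Sparse random matrices.

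## 1. INTRODUCTION

Iterative hard thresholding recovers an $m\times n$ matrix of rank $r$ by alternating a gradient step with a truncated SVD. Its local rate depends on the smallest eigenvalue $\mu$ of a truncated Kronecker product [1]. Vu and Raich [2] accelerated the method with a Heavy Ball term. Since $\mu$ is unknown, they proposed an estimate $\hat\mu$ based on limiting spectral distributions [3, 4]. This approach was developed in [5] for ranks proportional to the dimension. The experiment in [2], however, has rank three, and there the estimated step sizes are slower than those computed from $\mu$. This raises a question: *how low can the rank be before $\hat\mu$ is wrong, and what is $\mu$ then?*

Existing bounds do not answer it. Results in matrix completion show that $\mu$ is close to the sampling rate when the sample size exceeds a large constant times the coherence times $rm\log m$; see [6] and the recent work [7, 8]. Sharp matrix concentration inequalities [9, 10] locate spectral edges when the summands are small. With order $n\log n$ samples, a single summand can be of the same order as the whole sum.

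The closest precedents concern random graphs of logarithmic degree. Vertices of extreme degree create outliers in the adjacency spectrum [11, 12]. The Laplacian gap below the connectivity threshold is found in [13]. Peled and Peleg [14] showed that minimum degree and parameter counting compete in deciding generic rigidity in dimension of order $\log n$. A Marchenko–Pastur bulk for sparse block Laplacians appears in [15]. In our problem the blocks may grow with $n$, and all blocks at a vertex share one random vector.

In this work, we determine $\mu$ to leading order for every rank $r=O(\log n)$ and every sample size of order $n\log n$ with oversampling ratio above one. Two consequences illustrate the formula.

- At fixed rank with $2m\log n$ observations, $\mu\approx0.042\,\hat\mu$. The estimate then costs about $9.7$ times as many iterations.
- For square matrices with four observations per degree of freedom, the estimate becomes exact only beyond rank $92\log n$.

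## 2. NOTATIONS

Let $m\ge n$ and $M=AB^T$, where $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{n\times r}$ have independent standard normal entries. Each position belongs to the observed set $\mathcal S$ independently with probability $\rho$. Write $Z_{\mathcal S}$ for $Z$ with its unobserved entries set to zero. Let $P_T$ be the orthogonal projection onto $T=\{X_1B^T+AX_2^T\}$. The matrix $H$ of [2] is the principal submatrix of $I-P_T$ indexed by the unobserved positions. Hence

$$\mu=\lambda_{\min}(H)=\min_{0\ne Z\in T}\frac{\|Z_{\mathcal S}\|_F^2}{\|Z\|_F^2}.\tag{1}$$

We view $\mathcal S$ as a bipartite graph. Side $\sigma=1$ consists of the rows, with expected degree $d_1=\rho n$. Side $\sigma=2$ consists of the columns, with expected degree $d_2=\rho m$. A vertex $v$ has expected degree $d_v$ and carries the corresponding row $\xi_v\in\mathbb R^r$ of $A$ or $B$. A prime refers to the opposite side, as in $d'_v$. Throughout, $r\ge1$, $n\to\infty$, and

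$$\frac r{\log n}\to c\in[0,\infty),\qquad \frac{d_\sigma}{\log n}\to\delta_\sigma\in(0,\infty),\qquad y_\sigma=\frac c{\delta_\sigma},\qquad y=y_1+y_2<1.\tag{2}$$

Thus $1/y$ is the limiting number of observations per degree of freedom. "W.h.p." means with probability tending to one. Constants $C$ do not depend on $n$.

Set $h(a,b)=a\log(a/b)-a+b$, with $h(0,b)=b$. For $k\ge0$ and $\lambda>0$, set

$$J(k,\lambda)=\int_\lambda^{(\sqrt k-\sqrt c)_+^2}\frac{\sqrt{(k+c-t)^2-4kc}}{2t}\,dt$$

if $\lambda$ is below the upper limit, and $J(k,\lambda)=0$ otherwise. This function is continuous.

## 3. BACKGROUND

The HB-IHT iteration of [2] is

$$X^{(k+1)}=\mathcal P_r\big(X^{(k)}-\alpha[X^{(k)}-M]_{\mathcal S}\big)+\beta\big(X^{(k)}-X^{(k-1)}\big),$$

where $\mathcal P_r$ is the best rank-$r$ approximation. Given a guess $\nu\in(0,1)$ for $\mu$, and the bound $1$ for the largest eigenvalue, the parameters are

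$$\alpha=\frac4{(1+\sqrt\nu)^2},\qquad \beta=\Big(\frac{1-\sqrt\nu}{1+\sqrt\nu}\Big)^2.\tag{3}$$

With $\tau=r(m+n-r)/(mn)$, the guess proposed in [2] is

$$\hat\mu=\Big(\sqrt{\rho(1-\tau)}-\sqrt{\tau(1-\rho)}\Big)^2.$$

Under (2), $\hat\mu/\rho\to(1-\sqrt y)^2$.

We use two known results on a matrix $G$ with $r$ columns and independent standard normal entries.

**Theorem 1.** *(Rephrased from [16, 17]) If $G$ has $k_n$ rows and $k_n/\log n\to k$, then for $\lambda>0$,*

$$\mathbb P\big(\lambda_{\min}(G^TG)\le\lambda\log n\big)=n^{-J(k,\lambda)+o(1)}.$$

The cited results treat $k>c>0$. For $k\le c$, the smallest eigenvalue is $o(\log n)$ w.h.p. and $J=0$. For $c=0$, the claim is the chi-square lower tail in one direction, combined with a net of $e^{O(r)}=n^{o(1)}$ directions.

**Theorem 2.** *(Rephrased from [18, Theorem 2.1]) Let $G$ have $k\to\infty$ rows with $r/k\to y_0\in[0,1)$. For a fixed unit vector $\omega$ and $a,\psi>0$, in probability,*

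$$\lambda_{\min}\Big(\frac{G^TG}{ak}-\frac{\omega\omega^T}\psi\Big)\to\max_{0<t\le\psi}\Big(\frac1{a+y_0t}-\frac1t\Big).$$

For $y_0=0$ this is immediate from $\|G^TG/k-I\|\to0$.

## 4. MAIN RESULTS

Two functions of a parameter $\psi>0$ determine $\mu$. The first describes typical vertices:

$$f(\psi)=\frac1{1+y\psi}-\frac1\psi.$$

For $y>0$, it increases to its maximum $(1-\sqrt y)^2$ at $\psi_0=1/(\sqrt y-y)$ and then decreases to zero. For $y=0$, it increases to $1$, and we put $\psi_0=\infty$.

The second describes the worst vertex. Consider a vertex $v$ on side $\sigma$ with degree $k\log n$ and $\|\xi_v\|^2=\ell\log n$, whose neighbors satisfy $\lambda_{\min}(\sum_{j\sim v}\xi_j\xi_j^T)=\lambda\log n$. Its large deviation cost is

$$\mathcal I_\sigma(k,\lambda,\ell)=h(k,\delta_\sigma)+J(k,\lambda)+\tfrac12h(c,\ell),\qquad k\ge0,\ \lambda>0,\ \ell\ge c.$$

Vertices of cost below one occur in the graph. Define

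$$\chi(\psi)=\inf\Big\{\frac{\lambda/\delta_\sigma}{1+\psi\ell/\delta'_\sigma}\ :\ \sigma\in\{1,2\},\ \mathcal I_\sigma(k,\lambda,\ell)\le1\Big\}.$$

**Theorem 3.** *Under (2), in probability,*

$$\frac\mu\rho\ \to\ z_*:=\sup_{\psi>0}\ \min\{f(\psi),\chi(\psi)\}.$$

The same limit holds if $\mathcal S$ is uniform among sets of size $\rho mn$. Indeed, (1) is monotone in $\mathcal S$, and w.h.p. such a set lies between coupled Bernoulli sets of rates $\rho(1\pm n^{-1/4})$.

The main task in the proof is to exclude small eigenvalues whose eigenvectors are spread over the graph. We do this by a leave-one-out comparison of heat kernels, in place of the non-backtracking estimates used in [11]. All proofs are in the Appendix.

### 4.1. The critical rank

**Theorem 4.** *Fix $y_1\ge y_2>0$ with $y<1$, and let $c>0$ vary. Put $c_0=1/h(1,1/y_1)$ and*

$$\frac1{c_*}=\min\Big\{\mathcal I_\sigma(k,\lambda,\ell)\ :\ \sigma\in\{1,2\},\ y_\sigma\lambda\le(1-\sqrt y)^2(1+\psi_0y'_\sigma\ell)\Big\},\tag{4}$$

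*where $\mathcal I_\sigma$ is evaluated with $c=1$ and $\delta_\sigma=1/y_\sigma$. Then $c_0<c_*<\infty$, and the limit of $\mu/\hat\mu$ in probability*

1. *is $0$ if $c\le c_0$;*
2. *lies strictly between $0$ and $1$ if $c_0<c<c_*$;*
3. *is $1$ if $c\ge c_*$.*

The first boundary is the familiar minimum-degree obstruction: below $c_0$, some row has fewer than $r$ observations. In the middle range, the problem is locally well conditioned, but $\mu$ lies strictly below the Wachter edge.

**Theorem 5.** *If $r=o(\log n)$, and in particular if $r$ is fixed, then in probability*

$$\frac\mu{\hat\mu}\to\begin{cases}8\sin^3\!\Big(\dfrac13\arcsin\big(1-\dfrac1{\delta_1}\big)\Big),&\delta_1>1,\\[2mm]0,&\delta_1\le1.\end{cases}$$

Here the number of observations is asymptotic to $\delta_1m\log n$. The limit depends on neither the rank nor the aspect ratio.

### 4.2. Consequences for parameter selection

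Let $\varrho(\nu)$ be the local rate of HB-IHT with parameters (3), that is, the spectral radius of its linearization at $M$. The number of iterations per digit of accuracy is proportional to $\mathsf N(\nu)=1/\log(1/\varrho(\nu))$.

**Theorem 6.** *Suppose $z_*>0$, and put $\kappa=(1-\sqrt y)^2/z_*$. Then, in probability,*

$$\frac{\mathsf N(\hat\mu)}{\mathsf N(\mu)}\to\sqrt\kappa+\sqrt{\kappa-1},\qquad \frac{\mathsf N(\rho z_*)}{\mathsf N(\mu)}\to1.$$

The guess $\rho z_*$ is therefore asymptotically as good as knowing $\mu$. Like $\hat\mu$, it uses only the dimensions, the rank and the sampling rate.

## 5. NUMERICAL EVALUATION

The numbers in this section are values of the limit formulas; they do not come from simulations.

**Table 1.** Limits from Theorems 5 and 6 at fixed rank.

| Observations$/(m\log n)$ | 1.5 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| $\mu/\hat\mu$ | 0.012 | 0.042 | 0.174 | 0.388 | 0.772 |
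| $\mathsf N(\hat\mu)/\mathsf N(\mu)$ | 18.6 | 9.7 | 4.6 | 2.9 | 1.7 |

For Theorem 4, take $m=n$ and $y=1/4$. Then $c_0=1/(7-\log8)\approx0.203$, and the constraint in (4) reads $\lambda\le2+\ell$. The point $(k,\lambda,\ell)=(2.77^2,1.77^2,1.1329)$ satisfies it and has cost below $0.01085$. Hence $c_*>92$, and the middle range covers more than two orders of magnitude in the rank.

## 6. CONCLUSION AND FUTURE WORK

We found the limit of the eigenvalue that governs HB-IHT with order $n\log n$ observations, and the rank at which its random-matrix estimate becomes exact. The corresponding limit for the largest eigenvalue of the sampling operator on $T$ remains open. It would permit longer steps than (3). Our argument does not give it, because deleting an inconvenient observation is harmless only for a lower bound. The fluctuations of $\mu$ near $c_*$ are also open.

## APPENDIX

### A. Preliminaries

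Let $x=(x_v)$ assign a vector in $\mathbb R^r$ to each vertex. For a pair $e=\{u,v\}$ on opposite sides, observed or not, define $p_{uv}$ and $w_e$ by

$$p_{uv}=\frac{\langle x_u,\xi_v\rangle}{\sqrt{d_u}},\qquad \langle w_e,x\rangle=p_{uv}+p_{vu}.$$

As $x$ varies, the matrix $(\langle w_e,x\rangle)_e$ ranges over $T$. Put

$$K=\sum_{e\in\mathcal S}w_ew_e^T,\qquad \Sigma=\rho\sum_{\text{all }e}w_ew_e^T.$$

By (1), $\mu/\rho$ is the minimum of $x^TKx/x^T\Sigma x$ over $x$ with $\Sigma x\ne0$. For a vertex set $W$, let $P_W$ be the projection onto its coordinates. Also set

$$D_u^F=\frac1{d_u}\sum_{j\sim u,\ j\notin F}\xi_j\xi_j^T,\qquad D_u=D_u^\emptyset,\qquad g_u(\psi)=\frac{\psi\|\xi_u\|^2}{d'_u}.$$

**Lemma 1.** *Fix $\gamma,\epsilon>0$. W.h.p. the following hold.*

(a) *All degrees and all $\|\xi_v\|^2$ are at most $C\log n$. The norms of $D_v$, $K$ and $\Sigma$ are at most $C$.*

(b) *$\|(\Sigma-I)P_W\|\le C\log n\sqrt{|W|/n}$ for every $W$.*

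(c) *Every $Z\in T$ is represented by an $x$ with $x^T\Sigma x\ge\|x\|^2/2$.*

(d) *Every set $W$ of at most $n^{1-\gamma}$ vertices spans at most $(1+\epsilon)|W|$ edges.*

*Proof.* The diagonal blocks of $\Sigma$ are $B^TB/n$ and $A^TA/m$, and w.h.p. they are within $C\sqrt{\log n/n}$ of $I$. Each of $K$ and $\Sigma$ is at most twice its block diagonal. So (a) follows from Chernoff's bound and the Gaussian tail bound for operator norms.

The off-diagonal blocks of $\Sigma$ are $\xi_v\xi_u^T/\sqrt{mn}$. Bounding their contribution in Frobenius norm gives (b). For (c), write $Z=X_1B^T+AX_2^T$ with $A^TX_1=0$, so that the two terms are orthogonal.

For (d), the expected number of violating sets of size $k\le n^{1-\gamma}$ is at most

$$\Big(\frac{e(m+n)}k\Big)^k(ek\rho)^{(1+\epsilon)k}\le\big(n^{-\gamma\epsilon+o(1)}\big)^k.$$

The sum over $k\ge1$ tends to zero. ∎

**Lemma 2.** *Let $u,v$ lie on opposite sides, and let $\mathcal N\not\ni v$ be a fixed set of vertices on the side of $v$. For $\psi>0$ and $0\le\psi'\le\psi$, put*

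$$\Theta=\lambda_{\min}\Big(\frac{\sum_{j\in\mathcal N}\xi_j\xi_j^T}{d_u(1+g_u(\psi'))}-\frac{\xi_v\xi_v^T}{d_u\,g_v(\psi)}\Big).$$

*Then $\Theta$ is independent of $\xi_v$. For each $\epsilon>0$ there are $\eta,\gamma>0$ such that, if $\big||\mathcal N|/d_u-1\big|\le\eta$ and $n$ is large, then with probability at least $1-n^{-\gamma}$,*

$$f(\psi)-\epsilon\le\Theta\le\max_{t\le\psi}f(t)+\psi-\psi'+\epsilon.$$

*Proof.* The subtracted matrix is $\omega\omega^T/\psi$ with $\omega=\xi_v/\|\xi_v\|$. Independence follows from rotation invariance.

The eigenvalue in Theorem 2 is an $O(k^{-1/2})$-Lipschitz function of $G$ on the set $\{\|G\|\le3\sqrt k\}$, whose complement has probability at most $e^{-k/2}$. By Gaussian concentration, fixed deviations from its limit have probability $e^{-\Omega(k)}$.

Let $u$ be on side $\sigma$. Then $|g_u(\psi')-y'_\sigma\psi'|\le\eta$ except with probability $n^{-\Omega(1)}$. Since $\Theta$ is monotone in $\mathcal N$ and in $g_u$, we may apply Theorem 2 at the extreme values of $|\mathcal N|$ and $g_u$. For small $\eta$, this puts $\Theta$ within $\epsilon$ of

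$$\max_{0<t\le\psi}\Big(\frac1{1+y'_\sigma\psi'+y_\sigma t}-\frac1t\Big).$$

This quantity lies between $f(\psi)$ and $\max_{t\le\psi}f(t)+\psi-\psi'$. ∎

For $v$ on side $\sigma$, $k_n/\log n\to k$ and $\ell\ge c$, Stirling's formula gives

$$\mathbb P(\deg v=k_n)=n^{-h(k,\delta_\sigma)+o(1)},\qquad \mathbb P(\|\xi_v\|^2\ge\ell\log n)=n^{-h(c,\ell)/2+o(1)}.\tag{5}$$

These estimates and Theorem 1 hold along every such sequence $k_n$. They are therefore uniform over $k_n\le C\log n$.

**Lemma 3.** *Fix $\psi>0$, an integer $q$, and $0<z<\chi(\psi)$. W.h.p., $D_u^F\succeq z(1+g_u(\psi))I$ for every vertex $u$ and every $F$ with $|F|\le q$.*

*Proof.* Put $\lambda(\ell)=z\delta_\sigma(1+\psi\ell/\delta'_\sigma)$. By the definition of $\chi$, the continuous function $\mathcal I_\sigma(k,\lambda(\ell),\ell)$ exceeds $1$. So it is at least $1+2\eta$, for some $\eta>0$, on the compact range of $(k,\ell)$ allowed by Lemma 1(a).

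Divide the range of $\ell$ into finitely many short intervals, with the first also covering $\|\xi_u\|^2<c\log n$. Given the graph, $\xi_u$ is independent of $D_u^F$. Fix a degree, an interval, and the positions of the deleted neighbors in the list of neighbors. By (5) and Theorem 1, failure with these choices has probability at most $n^{-1-\eta+o(1)}$. There are $n^{1+o(1)}$ choices in all, including the vertex. ∎

We also record three properties of $\chi$.

**(P1)** It is nonincreasing and continuous. Indeed, $\chi(\psi)\ge\chi(\psi')\ge(\psi/\psi')\chi(\psi)$ for $\psi'\ge\psi$.

**(P2)** $\chi(\psi)\le(1-\sqrt{y_1})^2/(1+y_2\psi)$, because the point $(\delta_1,(\sqrt{\delta_1}-\sqrt c)^2,c)$ has cost zero.

**(P3)** The infimum is unchanged if we require $\mathcal I_\sigma<1$ and $k>0$. At a point of cost one, lower $\ell$ if $\ell>c$, or raise $\lambda$ if $J>0$. Otherwise move $k$ toward $\delta_\sigma$, raising $\lambda$ as needed to keep $J=0$. Once the cost is below one, $k$ can be made positive by continuity.

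### B. Proof of Theorem 3: upper bound

Fix $z>z_*$. We first find $\Psi>0$ with

$$\max_{t\le\Psi}f(t)<z,\qquad\chi(\Psi)<z.$$

Take $z'\in(z_*,z)$. If $f$ attains $z'$, let $\Psi$ be the smallest solution of $f(\Psi)=z'$; then $\chi(\Psi)\le z_*$. Otherwise $f<z'$ everywhere, so $z'\ge(1-\sqrt y)^2$, and any large $\Psi$ works by (P2).

By (P3), there are a side $\sigma$ and a point $(k,\lambda,\ell)$ with

$$k>0,\qquad\mathcal I_\sigma(k,\lambda,\ell)<1,\qquad\frac{\lambda/\delta_\sigma}{1+\Psi\ell/\delta'_\sigma}<z.\tag{6}$$

Choose an integer $N$ with $\max_{t\le\Psi}f(t)+2\Psi/N<z$, and put $\Psi_j=(1-j/N)\Psi$. Let $\eta,\gamma$ be valid in Lemma 2 for $\epsilon=\Psi/N$ and all pairs $(\psi,\psi')=(\Psi_{j-1},\Psi_j)$, $1\le j\le N$.

*Candidate roots.* Call a vertex $o$ on side $\sigma$ a candidate if:

- its degree is $k_n=\lfloor k\log n\rfloor$;
- its ball of radius $N+1$ induces a tree;
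- each vertex $u$ at depths $1,\dots,N$ has between $(1-\eta)d_u$ and $(1+\eta)d_u$ children.

Degrees on one side are independent. By (5), w.h.p. $n^{1-h(k,\delta_\sigma)+o(1)}$ vertices have degree $k_n$. Given that degree, the other two conditions hold with probability $1-o(1)$. This follows from breadth-first exploration and Chernoff's bound, since only polylogarithmically many vertices are explored. By Markov's inequality, w.h.p. at least half of these vertices are candidates. By Lemma 1(a), we can greedily select $n^{1-h(k,\delta_\sigma)-o(1)}$ candidates with disjoint balls. Condition on the graph. The Gaussian vectors in these balls are then independent.

*A good root.* Let $x_o$ be a unit eigenvector for $\lambda_{\min}(D_o)$, chosen as a function of $D_o$. Consider the event

$$d_o\lambda_{\min}(D_o)\le\lambda\log n,\qquad\|\xi_o\|^2\ge\ell\log n,\qquad\max_{u\sim o}p_{ou}^2\le k_n^{-1/2}\lambda_{\min}(D_o).\tag{7}$$

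Given $D_o$, the vector $(p_{ou})_{u\sim o}$ is uniform on a sphere of squared radius $\lambda_{\min}(D_o)$. So the third condition has conditional probability $1-o(1)$, and (7) has probability $n^{-J(k,\lambda)-h(c,\ell)/2+o(1)}$.

For $u$ at depth $j$, write $g_u=g_u(\Psi_j)$. Say that $u$ at depth $1\le j\le N$, with parent $v$, *succeeds* if $\Theta<z$ in Lemma 2, where $\mathcal N$ is its set of children and $(\psi,\psi')=(\Psi_{j-1},\Psi_j)$. A branch of $o$ *fails* if one of its vertices does not succeed.

Given $\xi_o$, branches fail independently, each with probability at most $n^{-\gamma+o(1)}$. For a large constant $q$, more than $q$ branches fail with probability at most $n^{-2}$. By (6), w.h.p. some selected candidate satisfies (7) and has at most $q$ failed branches.

*The test vector.* Keep $x_o$. Set $x=0$ on the failed branches and beyond depth $N$. Define the remaining $x_u$ outward from the root. Success of $u$, with parent $v$, gives a vector with $p_{uv}\ne0$ and

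$$\frac1{1+g_u}\sum_{j\text{ child of }u}p_{uj}^2-\frac{p_{uv}^2}{g_v}\le z\|x_u\|^2.\tag{8}$$

Rescale it so that $p_{uv}=-g_vp_{vu}/(1+g_v)$. This preserves (8) and gives

$$(p_{vu}+p_{uv})^2=\frac{p_{vu}^2}{1+g_v}-\frac{p_{uv}^2}{g_v}.$$

An edge from $v$ at depth $N$ to a child $u$ contributes $p_{vu}^2$, and there $g_v=0$. The edges into failed branches contribute $o(1)$ by (7). Summing over the edges and using (6)–(8),

$$x^TKx\le\frac{\lambda_{\min}(D_o)}{1+g_o}+z\sum_{u\ne o}\|x_u\|^2+o(1)\le(z+o(1))\|x\|^2.$$

The support of $x$ has polylogarithmic size, so $x^T\Sigma x=(1+o(1))\|x\|^2$ by Lemma 1(b). Hence $\mu/\rho\le z+o(1)$ w.h.p. ∎

### C. Proof of Theorem 3: lower bound

We may assume $z_*>0$. Fix $0<z<z_1<z_*$, and choose $\psi$ with $\min\{f(\psi),\chi(\psi)\}>z_1$. By (P1) we may take $\psi\le\psi_0$, so that $1+y\psi\le1/(1-\sqrt y)$. Since $z<(1-\sqrt y)^2$, we can fix $g>y\psi$ with

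$$z(1+g)^2<1.\tag{9}$$

Write $g_u=g_u(\psi)$, $R=\lceil\log\log n\rceil^2$ and $\theta=(\log n)^2$. Note that $(C\log n)^{3R^2}=n^{o(1)}$.

#### C.1. Vectors with small support

For an integer $q$, call an ordered pair $(u,v)$ on opposite sides *regular* if

$$\frac{D_u^F}{1+g_u}-\frac{\xi_v\xi_v^T}{d_ug_v}\succeq z_1I\quad\text{for all }F\ni v\text{ with }|F|\le q+1.$$

This does not depend on whether $\{u,v\}$ is an edge. Apply Chernoff's bound to the degree of $u$, then Lemma 2 with $\psi'=\psi$ to the polylogarithmically many relevant sets $F$. For large $n$, a pair is irregular with probability at most $n^{-4\gamma}$, where $\gamma\in(0,1/8)$ does not depend on $q$. Decrease $\gamma$ so that also $\mathbb P(g_u+g_v>g)\le n^{-4\gamma}$, and take $q=\lceil1/\gamma\rceil$.

Let $F_v$ be the set of neighbors $u$ of $v$ for which $(u,v)$ is irregular. We claim that w.h.p.

$$|F_v|\le q\quad\text{for all }v.\tag{10}$$

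By Lemma 1(d) with $\epsilon=1/8$, each vertex lies on at most one 4-cycle. So if (10) fails, some $v$ has $q$ neighbors in $F_v$ whose other neighbors form disjoint sets. For fixed $v,u_1,\dots,u_q$, these sets are independent of one another and of the edges $\{u_i,v\}$. Given disjoint sets and $\xi_v$, the irregularity events are independent, and each has a probability depending only on the size of its set. The expected number of such configurations is therefore at most $(m+n)(\rho m)^qn^{-4\gamma q}=o(1)$. This proves (10).

Call a pair $e=\{u,v\}$ *typical* if:

- $(u,v)$ and $(v,u)$ are regular, and $g_u+g_v\le g$;
- the set $W_e$ of vertices within distance $R^2$ of $u$ or $v$ induces two trees, one containing $u$ and the other $v$.

In particular, a typical pair is unobserved. Failure of the second condition requires a path from $u$ to $v$, or a path from one of them closed by an edge back to itself, with at most $2R^2+1$ edges. This has probability $n^{-1+o(1)}$. Hence a pair is atypical with probability $O(n^{-4\gamma})$.

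The next proof bounds a quadratic form by orienting edges, an idea used for adjacency matrices in [19].

**Lemma 4.** *W.h.p. the following hold.*

(i) *If $x$ is supported on at most $n^{1-\gamma/2}$ vertices, then $x^TKx\ge\frac{z+z_1}2\|x\|^2$.*

(ii) *If $e$ is typical and $x$ is supported on $W_e$, then $x^TKx\ge z_1\|x\|^2+\langle w_e,x\rangle^2/g$.*

*Proof.* Let $\pi$ be a set of edges, each directed from a child to a parent, such that no vertex has two parents. Directed cycles are allowed. Put

$$K^\pi(x)=\sum_{\{u,v\}\in\pi}(p_{uv}+p_{vu})^2+\sum_{\{u,v\}\in\mathcal S\setminus\pi}(p_{uv}^2+p_{vu}^2).$$

For an edge of $\pi$ with child $u$ and parent $v$, use

$$(p_{uv}+p_{vu})^2\ge\frac{p_{vu}^2}{1+g_v}-\frac{p_{uv}^2}{g_v}$$

if $(u,v)$ is regular, and the lower bound $0$ otherwise.

Now collect the terms involving $x_u$. Let $F$ consist of $F_u$ and the parent of $u$, if it has one. The terms total at least $x_u^TD_u^Fx_u/(1+g_u)$, minus $p_{uv}^2/g_v$ if $u$ has a parent $v$ with $(u,v)$ regular. By (10), regularity and Lemma 3, this is at least $z_1\|x_u\|^2$. Therefore

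$$K^\pi(x)\ge z_1\|x\|^2.\tag{11}$$

For (i), let $W$ be the support of $x$, and fix a small $\epsilon>0$. By Lemma 1(d) and the fractional form of Hall's theorem, each edge inside $W$ can send mass $1/(1+\epsilon)$ to its endpoints so that each vertex receives at most $1$. The bipartite matching polytope is integral, so this assignment is an average of matchings between edges and endpoints. Treat the matched endpoint as the child. This gives a random $\pi$ that contains each edge inside $W$ with probability $1/(1+\epsilon)$. Averaging (11),

$$x^TKx+\epsilon\sum_ux_u^TD_ux_u\ge(1+\epsilon)z_1\|x\|^2.$$

Lemma 1(a) now gives (i).

For (ii), direct the two trees toward their roots $u$ and $v$, so that $K^\pi(x)=x^TKx$. Regularity of $(u,v)$ and $(v,u)$ improves the bounds at the two roots by a total of

$$\frac{p_{uv}^2}{g_v}+\frac{p_{vu}^2}{g_u}\ge\frac{(p_{uv}+p_{vu})^2}{g_u+g_v}\ge\frac{\langle w_e,x\rangle^2}g.\qquad∎$$

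#### C.2. Heat kernels

Put $Y=K-z\Sigma$ and $\zeta=(z_1-z)/2$.

**Lemma 5.** *W.h.p., for every set $U$ of at most $n^{1-\gamma}$ vertices and every typical pair $e$,*

$$\|e^{-tY}P_U\|\le e^{-\zeta t}+e^{-R^2}\quad(0\le t\le2R),\qquad\int_0^Rw_e^Te^{-tY}w_e\,dt\le g+o(1).$$

*The $o(1)$ is uniform in $e$.*

*Proof.* Let $W$ be the set of vertices within distance $R^2$ of $U$, so that $|W|\le n^{1-\gamma/2}$. Put $Y_0=P_W(K-zI)P_W$, and let $x$ be a unit vector supported on $U$.

For $i<R^2$, the vector $Y_0^ix$ is supported within distance $i$ of $U$. On such vectors $Y-Y_0$ acts as $-z(\Sigma-I)$. Telescoping and Lemma 1(a,b) give

$$\|(Y^j-Y_0^j)x\|\le jC^jn^{-\gamma/5}\qquad(j\le R^2).$$

For $t\le2R$, the remaining terms of the two exponential series total at most $2\sum_{j>R^2}(2CR)^j/j!$. Thus, for large $n$,

$$\|(e^{-tY}-e^{-tY_0})x\|\le e^{-R^2}.$$

By Lemma 4(i), $Y_0\succeq\zeta P_W$, which gives the first claim.

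For the second, take $U=e$. Lemma 4(ii) gives $w_e^TY_0^{-1}w_e\le g$, with the inverse taken on $W_e$. Also $\|w_e\|^2=(g_u+g_v)/\psi\le g/\psi$. Integrating the last display proves the claim. ∎

The following deterministic lemma passes from short times to the long time $\theta$.

**Lemma 6.** *For a symmetric matrix $Y$ and $w\ne0$, put $a(t)=w^Te^{-tY}w$ and $b(t)=w^Te^{-t(Y+ww^T)}w$. Suppose $\theta\ge2R$ and*

$$\int_0^Ra\le g+\eta,\qquad\max_{[R,2R]}a\le\frac\eta\theta,\qquad\|w\|^{2R/\theta}\le1+\eta.$$

*If $\eta$ is small in terms of $g$, then*

$$a(\theta)+1\le\big((1+g)^2+O_g(\eta)\big)\big(b(\theta)+1\big).$$

*Proof.* Both functions are positive and log-convex. Duhamel's formula gives

$$a(t)=b(t)+\int_0^ta(t-s)b(s)\,ds.\tag{12}$$

In particular $b\le a$. Let $a_0=\int_0^Ra$ and $b_0=\int_0^Rb$. Integrating (12) over $[0,2R]$ gives $a_0+\eta\ge b_0+a_0b_0$, that is,

$$1-b_0\ge\frac{1-\eta}{1+a_0}.\tag{13}$$

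Put $\bar a=a(\theta)+1$ and $\bar b=b(\theta)+1$. For $0\le s\le R$, log-convexity gives

$$a(\theta-s)\le a(\theta)^{1-s/\theta}\|w\|^{2s/\theta}\le(1+\eta)\bar a,$$

and likewise $b(\theta-s)\le(1+\eta)\bar b$.

On $[R,\theta-R]$, the log-convex function $s\mapsto a(\theta-s)b(s)$ is largest at an endpoint. It is therefore at most $(1+\eta)\bar a\eta/\theta$ there. Splitting the integral in (12), with $t=\theta$, at $R$ and $\theta-R$ yields

$$\bar a\le\bar b+(1+\eta)\big(b_0\bar a+a_0\bar b+\eta\bar a\big).$$

Combine this with (13) and $a_0\le g+\eta$. ∎

#### C.3. The leave-one-out comparison

Define

$$X=X(\mathcal S)=\frac{e^{-\theta Y}}{n^2+\operatorname{tr}e^{-\theta Y}},$$

where $Y$ is built from $\mathcal S$. We compare $\operatorname{tr}(KX)$, a sum over observed pairs, with $\operatorname{tr}(\Sigma X)$, a sum over all pairs. This is analogous to comparing training and test error by stability [20].

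We have $\operatorname{tr}X\le1$. The nonnegative eigenvalues of $Y$ carry total weight at most $(m+n)r/n^2=o(1)$ in $X$. Since $te^{-\theta t}\le1/\theta$, they also contribute $o(1)$ to $\operatorname{tr}(YX)$. Therefore, deterministically,

$$\operatorname{tr}(KX)\le z\operatorname{tr}(\Sigma X)+o(1).\tag{14}$$

*Typical pairs.* By Lemma 5, the hypotheses of Lemma 6 hold for every typical $w_e$ with a common $\eta=o(1)$, because $\theta e^{-\zeta R}\to0$. Adding $e$ to $\mathcal S$ adds $w_ew_e^T$ to $Y$ and decreases the denominator of $X$. Hence

$$w_e^TX(\mathcal S)w_e\le\big((1+g)^2+o(1)\big)\big(w_e^TX(\mathcal S\cup\{e\})w_e+n^{-2}\big).\tag{15}$$

*Atypical pairs.* By Markov's inequality, w.h.p. there are at most $n^{2-2\gamma}/2$ of them. Let $U$ be the set of vertices lying in more than $n^{1-\gamma}$ atypical pairs. Then $|U|\le n^{1-\gamma}$. Using $(p_{uv}+p_{vu})^2\le2p_{uv}^2+2p_{vu}^2$ and Lemma 1(a),

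$$\rho\sum_{e\text{ atypical}}w_ew_e^T\preceq CP_U+Cn^{-\gamma}(\log n)I.$$

Let $\Pi$ project onto the negative eigenspaces of $Y$. Since $\Pi\preceq e^{-2RY}$, Lemma 5 gives

$$\operatorname{tr}(P_UX)\le\|\Pi P_U\|^2+o(1)\le\|e^{-RY}P_U\|^2+o(1)=o(1).$$

So the atypical pairs contribute $o(1)$ to $\operatorname{tr}(\Sigma X)=\rho\sum_ew_e^TXw_e$.

*Taking expectations.* Given $e\in\mathcal S$, the observed set has the unconditional law of $\mathcal S\cup\{e\}$. Thus

$$\mathbb E\operatorname{tr}(KX)=\rho\sum_e\mathbb E\big[w_e^TX(\mathcal S\cup\{e\})w_e\big].\tag{16}$$

Multiply (15) by $\rho$ and sum over the typical pairs. The terms $n^{-2}$ total at most $\rho m/n=o(1)$. The event on which one of the preceding estimates fails contributes $o(1)$ to $\mathbb E\operatorname{tr}(\Sigma X)$, since $\operatorname{tr}(\Sigma X)\le\|\Sigma\|$ and $\mathbb E\|\Sigma\|^2=O(1)$. By (16) and (14),

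$$\mathbb E\operatorname{tr}(\Sigma X)\le z(1+g)^2\,\mathbb E\operatorname{tr}(\Sigma X)+o(1).$$

By (9), it follows that $\mathbb E\operatorname{tr}(\Sigma X)\to0$.

Finally, suppose $\mu/\rho\le z-\epsilon$ for a fixed $\epsilon>0$. Lemma 1(c) gives $\lambda_{\min}(Y)\le-\epsilon/2$. As $\theta/\log n\to\infty$, the eigenvalues below $-\epsilon/4$ then carry weight $1-o(1)$ in $X$. Since $Y\succeq-z\Sigma$,

$$z\operatorname{tr}(\Sigma X)\ge-\operatorname{tr}(YX)\ge\epsilon/4-o(1).$$

By Markov's inequality, this has probability $o(1)$. As $z<z_*$ and $\epsilon$ were arbitrary, Theorem 3 follows. ∎

### D. Proofs of Theorems 4, 5 and 6

**Proof of Theorem 4.** Scaling $(c,\delta_\sigma,k,\lambda,\ell)$ by a common factor scales $\mathcal I_\sigma$ by that factor. It leaves the ratio in the definition of $\chi$ unchanged.

Since $f(\psi)>0$ for large $\psi$, we have $z_*>0$ exactly when $\lambda$ is bounded away from zero on the sets $\{\mathcal I_\sigma\le1\}$. If $c\le c_0$, then $h(c,\delta_1)\le1$. The point $(c,\lambda,c)$ then has cost at most one for every $\lambda>0$, so $z_*=0$. If $c>c_0$, then $h(k,\delta_2)\ge h(k,\delta_1)>1$ for $k\le c$. So cost at most one confines $k$ to a compact subset of $(c,\infty)$. There $J(k,\lambda)\to\infty$ uniformly as $\lambda\to0$, so $z_*>0$.

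By (P1) and the shape of $f$, we have $z_*=(1-\sqrt y)^2$ exactly when $\chi(\psi_0)\ge(1-\sqrt y)^2$. By (P3) and continuity of $\mathcal I_\sigma$, this fails exactly when some point of cost below one has ratio at most $(1-\sqrt y)^2$ at $\psi_0$. By scaling, that is the condition $c<c_*$.

It remains to show $c_0<c_*<\infty$. The minimum in (4) is attained: we may take $\lambda$ on the boundary of the constraint, and the cost is then continuous and coercive in $(k,\ell)$. A point of cost zero has ratio at least

$$\frac{(1-\sqrt{y_\sigma})^2}{1+y'_\sigma\psi_0}=\max_{t>0}\Big(\frac1{1+y'_\sigma\psi_0+y_\sigma t}-\frac1t\Big).$$

At $t=\psi_0$ the expression in parentheses equals $(1-\sqrt y)^2$ and has positive derivative. Such a point is therefore infeasible, and $c_*<\infty$. For $k$ slightly above $1$, the point $(k,(\sqrt k-1)^2,1)$ on side $1$ is feasible and costs less than $h(1,1/y_1)$. Hence $c_*>c_0$. ∎

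**Proof of Theorem 5.** Here $c=0$, $\hat\mu/\rho\to1$, and $J(k,\lambda)=h(k,\lambda)/2$ for $\lambda\le k$. If $\delta_1\le1$, the point $(0,\lambda,0)$ has cost at most one for every $\lambda$, so $z_*=0$.

Let $\delta_1>1$. Differentiating in $k$ gives

$$\min_k\big[h(k,\delta)+J(k,\delta x)\big]=\delta\,i(x),\qquad i(x)=1-\tfrac32x^{1/3}+\tfrac12x\quad(0<x\le1),$$

with the minimum at $k=\delta x^{1/3}$. For $x\ge1$ we have $i(x)=0$. The function $i$ is convex. Let $z_0\in(0,1)$ solve $\delta_1i(z_0)=1$. Taking $\sigma=1$, $\lambda=\delta_1z_0$ and $\ell=0$ shows that $\chi\le z_0$ everywhere.

Now take $\psi=1/(1-z_0)$, so that $f(\psi)=z_0$. A point with $\lambda=\delta_\sigma x$ and $\ell=\delta'_\sigma l$ costs at least $\delta_1(i(x)+l/2)$. If $x<z_0(1+\psi l)$, convexity gives

$$i(x)>i(z_0)+i'(z_0)z_0\psi l=i(z_0)-\frac{z_0^{1/3}-z_0}{1-z_0}\cdot\frac l2\ge i(z_0)-\frac l2.$$

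The cost then exceeds one. Hence $\chi(\psi)\ge z_0$, and $z_*=z_0$.

Finally, substitute $z_0^{1/3}=2\sin\vartheta$. The equation $\delta_1i(z_0)=1$ becomes $\sin3\vartheta=1-1/\delta_1$. ∎

**Proof of Theorem 6.** The derivative of $\mathcal P_r$ at $M$ is $P_T$ [1]. The linearized error therefore satisfies

$$E^{(k+1)}=P_T\big(E^{(k)}-\alpha E^{(k)}_{\mathcal S}\big)+\beta\big(E^{(k)}-E^{(k-1)}\big).$$

This recursion is block triangular with respect to $T\oplus T^\perp$. The block on $T^\perp$ has characteristic polynomial $\omega^2-\beta\omega+\beta$, whose roots have modulus $\sqrt\beta$.

Each eigenvalue $t\in[\mu,1]$ of the map $Z\mapsto P_TZ_{\mathcal S}$ on $T$ contributes the polynomial $\omega^2-(1+\beta-\alpha t)\omega+\beta$. With (3), its roots have modulus $\sqrt\beta$ if $t\ge\nu$. If $t<\nu$, the larger root is

$$\Big(\frac{\sqrt{1-t}+\sqrt{\nu-t}}{1+\sqrt\nu}\Big)^2,$$

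which is largest at $t=\mu$. For $\mu$ and $\nu$ both of order $\rho\to0$, it follows that

$$\log\frac1{\varrho(\nu)}=(2+o(1))\Big(\sqrt\nu-\sqrt{(\nu-\mu)_+}\Big).$$

Substitute $\nu=\hat\mu$, $\nu=\mu$ and $\nu=\rho z_*$, and apply Theorem 3. ∎
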